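\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1:}\par\smallskip\noindent}
\allowdisplaybreaks

\begin{document}
\title{Taxicab and Euclidean Distance Based Weighting for Multi-Criteria Decision-Making: Exact Scale Thresholds for Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance based weighting methods choose the weights whose ratios are closest to a decision-maker's pairwise comparisons. For best-worst comparisons, the taxicab model has recently been solved analytically. This article determines when efficient solution is possible for general comparison matrices with entries in $[1/S,S]$. The taxicab model is NP-hard for every $S>1$, and already for complete matrices with entries $1/2$, $1$ and $2$. The Euclidean model, which is the classical least squares method, has a sharp threshold at $S=2+\sqrt3$ for complete matrices. Below it, every global optimum can be located to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, even though the problem need not be convex. Above it, the problem is NP-hard and can have superpolynomially many well-separated optima. In particular, the least squares method is NP-hard on Saaty's scale. When comparisons may be missing, the threshold drops to exactly F\"ul\"op's convexity bound $3.33019\ldots$. This bound is also the exact threshold for uniqueness of the weights, which answers a question of F\"ul\"op, Koczkodaj and Szarek.
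\end{abstract}

\section{Introduction}
A decision that involves several criteria requires a statement of how much each criterion matters. In Multi-Criteria Decision-Making (MCDM), this information is often collected as pairwise comparisons $a_{ij}$, each of which estimates a ratio $w_i/w_j$ of unknown weights. The Analytic Hierarchy Process (AHP) \cite{saaty} compares every pair of criteria. The Best-Worst Method (BWM) \cite{rezaei} compares each criterion only with the best and the worst one. Human judgments are seldom consistent, so it is natural to select the weights whose ratios are nearest to them.

The resulting optimization problems are nonconvex, but for the BWM this has not prevented their solution. Ratandhara and Kumar \cite{rk} reduced the taxicab BWM to the minimization of one function over a short explicit list of points. They also found that its optimum need not be unique. A criterion whose two comparisons are equal and too large (an \emph{upside} criterion) has two equally good weights. A criterion whose two comparisons are equal and too small (a \emph{downside} criterion) settles at the geometric mean of the best and worst weights.

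In the BWM these two-way choices are independent, because the intermediate criteria are never compared with each other. In a full matrix they interact. We ask whether efficient solution survives this interaction, and show that the answer is governed by the largest value $S$ on the comparison scale. Put
\[
S_0=\Big(\frac{1+\sqrt5}{2}\Big)^{5/2}=3.33019\ldots,\qquad S_1=2+\sqrt3=3.73205\ldots.
\]
Our contributions are the following.
\begin{itemize}
\item The taxicab model is NP-hard for complete matrices on every scale $S>1$ (Theorem \ref{taxi}).
\item The Euclidean model for complete matrices has a fully polynomial additive approximation scheme if $S<S_1$, and is NP-hard if $S>S_1$. At the same point, the possible number of well-separated optima changes from polynomial to superpolynomial (Theorems \ref{easy} and \ref{hard}). This is our main result.
\item The Euclidean weights are unique for all matrices on the scale if and only if $S\le S_0$ (Theorem \ref{unique}).
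\item If comparisons may be missing, the Euclidean model is tractable for $S\le S_0$ and NP-hard for $S>S_0$ (Theorem \ref{incomplete}).
\end{itemize}

Section 2 reviews earlier work, and Section 3 defines the models. Section 4 states the results and illustrates them. Section 5 concludes, and the Appendix contains the proofs.

\section{Literature Review}
Two lines of research are relevant: the theory of distance based weighting, and optimization on complete graphs. Table \ref{lit} summarizes the first. Overviews of weighting methods and of incomplete matrices are given in \cite{choo} and \cite{csato}.

\begin{table}[ht]
\caption{Earlier results on distance based weighting}\label{lit}
\centering\small
\begin{tabular}{@{}p{4.6cm}p{10cm}@{}}
\toprule
Model & Contribution\\
\midrule
Maximum deviation, BWM & Model \cite{rezaei} and analytical solution \cite{wu}\\
Maximum deviation, matrices & Solution by network algorithms \cite{anholcer}\\
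Taxicab, BWM & Model \cite{amiri}; analytical solution and non-uniqueness \cite{rk}\\
Euclidean, matrices & Model \cite{chu}; multiple optima \cite{jensen,bozoki03}; homotopy method \cite{bozoki08}; convexity for $S\le S_0$ and branch-and-bound \cite{fulop}; regularization \cite{yuen}\\
\bottomrule
\end{tabular}
\end{table}

The closest results are those of F\"ul\"op \cite{fulop} and of F\"ul\"op, Koczkodaj and Szarek \cite{fks}. The latter authors recommend the scale from 1 to 3 because it makes the Euclidean model convex in logarithmic variables. They place the threshold for uniqueness between $S_0$ and about $3.6$, leave its value open, and ask how the scale affects the existence of multiple optima. The Euclidean model has long been described as difficult. However, we know of no hardness proof for either matrix model, and of no polynomial guarantee for the Euclidean model on a scale beyond $S_0$.

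We borrow several ideas from the second line of research. General schemes for dense problems achieve an additive error $\gamma n^2$ for fixed $\gamma>0$ \cite{akk,fk}, and Proposition \ref{net} is a weighted variant of the low-rank approximation of Frieze and Kannan \cite{fk}. Recursion on the variables that remain undecided is used in \cite{gg,ks}. What allows us to reach an arbitrarily small error in fully polynomial time is the stability inequality of Proposition \ref{stab}, which is reminiscent of the Coulomb gap argument \cite{es}. The use of pseudorandom blocks to prove hardness for complete instances follows work on ranking tournaments \cite{alon}.

\section{Basic Concepts and Brief Introduction to the Models}
This section fixes the terminology and states the published results that we use.

\subsection{Preliminaries}
\begin{definition}
A \emph{Pairwise Comparison Matrix} (PCM) $A$ on $n\ge2$ criteria consists of a connected graph of compared pairs, together with positive rational numbers $a_{ij}=1/a_{ji}$ for these pairs. We put $a_{ii}=1$. The PCM is \emph{complete} if all pairs are compared. It is \emph{on the scale $S$} if all its entries lie in $[1/S,S]$.
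\end{definition}

\noindent\textbf{Notations:} The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on the scale and on parameters fixed with it. The value of $C$ may change from line to line. We call $u_i=\ln w_i$ the \emph{position} of criterion $i$. In reductions, $G$ is a graph with $\nu$ vertices and a set $E$ of $\mu\ge1$ edges, and $\mc(G)$ is the size of its maximum cut.

\begin{theorem}[\cite{gjs,hastad}]\label{maxcut}
Computing $\mc(G)$ is NP-hard for simple graphs. For multigraphs, it is NP-hard to approximate $\mc(G)$ within any factor smaller than $17/16$.
\end{theorem}

\subsection{Taxicab and Euclidean models}
The taxicab model ($p=1$) and the Euclidean model ($p=2$) are the problems
\begin{equation}
\min_{w>0}\ F_p(w)=\sum_{(i,j)}\Big|\frac{w_i}{w_j}-a_{ij}\Big|^p,
\end{equation}
where $(i,j)$ runs over the ordered compared pairs. As is usual for matrices, both $a_{ij}$ and $a_{ji}$ are counted, whereas the BWM objective of \cite{rk} counts each comparison once. The minimum $F_p^*$ is attained because the graph is connected. Proportional vectors represent the same weights, so we measure distance by
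\[
\dist(w,w')=\max_{i,j}|w_i/w_j-w'_i/w'_j|.
\]

Let $a_{ij}=a$ and $u_i-u_j=t$. The pair $\{i,j\}$ contributes $2|\sinh t-\sinh(\ln a)|$ to $F_1$. Its contribution to $F_2$ is $f_a(t)$, where
\begin{equation}\label{f}
f_a(t)=2\cosh2t-4\cosh(t+\ln a)+a^2+a^{-2},\qquad f_a''(t)=8\cosh 2t-4\cosh(t+\ln a).
\end{equation}

\begin{theorem}[\cite{fulop,fks}]\label{convex}
If $1/S_0\le a\le S_0$, then $f_a$ is strictly convex.
\end{theorem}

\begin{definition}
A model is \emph{tractable} on a class of PCMs if a deterministic algorithm, given $A$ in the class and $\varepsilon\in(0,1)$, finds a rational $w$ with $F_p(w)\le F_p^*+\varepsilon$ in time polynomial in the bit size of $A$ and $1/\varepsilon$. It is \emph{hard} on the class if computing a number within $1$ of $F_p^*$ is NP-hard.
\end{definition}

Unless $\mathrm P=\mathrm{NP}$, no model is both tractable and hard on the same class.

\section{Complexity Framework}
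We first record two properties of optimal weights, and then treat the two models in turn. All proofs are in the Appendix.

\subsection{Properties of optimal weights}
\begin{proposition}\label{bound}
Let $A$ be a complete PCM on the scale $S$, let $p\in\{1,2\}$, and let $w$ be optimal. If $w$ is scaled so that $\sum_jw_j^p=\sum_jw_j^{-p}$, then $(3S+2)^{-1}\le w_i\le3S+2$ for all $i$.
\end{proposition}

\begin{definition}
A \emph{block} is a set of criteria that are all compared with each other with value $1$ and that have identical comparisons with the criteria outside the set.
\end{definition}

\begin{proposition}\label{block}
In both models, every optimal vector is constant on every block.
\end{proposition}

\subsection{Taxicab model}
\begin{theorem}\label{taxi}
For every rational $s>1$, the taxicab model is hard on complete PCMs with entries in $\{1/s,1,s\}$.
\end{theorem}

The reduction uses both phenomena found in \cite{rk}. Each vertex of a graph becomes a group of upside criteria, which must take either the best or the worst weight. Each edge becomes two further criteria. When the edge is cut, one of these behaves as an upside criterion and the other as a downside criterion, and together they lower the total deviation.

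\subsection{Euclidean model below the threshold}
In this subsection, $A$ is a complete PCM on a fixed scale $S<S_1$. By Eq.~\eqref{f}, $f_a''(0)=8-2(a+1/a)$, and this is positive exactly when $1/S_1<a<S_1$. Below the threshold, therefore, two criteria with nearly equal weights are cheaper to move together than separately, whatever their comparison value is. It follows that few criteria can be cheap to move at an optimum. We now make this precise.

Since $(3S+2)^2<175$, every optimal vector has a multiple in $\Omega=[1,175]^n$. For $v\in\Omega$, define the cost of giving criterion $i$ the weight $x$ by
\[
\varphi_i^v(x)=\sum_{j\ne i}\Big[\Big(\frac x{v_j}-a_{ij}\Big)^2+\Big(\frac{v_j}x-a_{ji}\Big)^2\Big].
\]

\begin{proposition}\label{stab}
There is a constant $C_1$, depending only on $S$, such that for every optimal $w\in\Omega$ and every $x\in\Omega$,
\[
\|x-w\|_1^2\le C_1\Big(\sum_{i}\big[\varphi_i^w(x_i)-\varphi_i^w(w_i)\big]+\|x-w\|_2^2\Big).
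\]
\end{proposition}

The functions $\varphi_i^w$ depend on the unknown optimum. The next proposition allows us to approximate all of them with a number of guesses that does not depend on $n$.

\begin{proposition}\label{net}
Fix $\eta$ such that $1/\eta$ is a positive integer. Given a rational matrix $M\in[-1,1]^{n\times n}$ and a rational probability vector $\pi$, one can compute in polynomial time a list of rational vectors, of length bounded in terms of $\eta$ alone, with the following property. For every $z\in[-1,1]^n$, some $y$ in the list satisfies
\[
\sum_i\pi_i\Big|\sum_jM_{ij}\pi_jz_j-y_i\Big|\le2\eta.
\]
\end{proposition}

The \emph{width} of a box $\prod_iI_i\subseteq\Omega$ is the sum of the lengths of the intervals $I_i$. For a given mesh $h$, a \emph{grid box} is a box whose endpoints are multiples of $h$.

\begin{proposition}\label{halve}
For $\varepsilon\in(0,1)$, there is an explicit mesh $h$, with $1/h=O(n^2/\varepsilon^2)$ an integer, for which the following holds. Given a grid box $Q$ of width $T\ge\varepsilon$, one can compute at most $C$ grid boxes of width at most $T/2$ that together contain all optimal vectors in $Q$. The running time is polynomial in the size of $A$ and $1/\varepsilon$.
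\end{proposition}

Repeating this step $O(\log(n/\varepsilon))$ times gives the first half of the main result.

\begin{theorem}\label{easy}
For every $S<2+\sqrt3$, the Euclidean model is tractable on complete PCMs on the scale $S$. Moreover, in time polynomial in the size of $A$ and $1/\varepsilon$, one can list at most $(n/\varepsilon)^C$ vectors such that every optimal vector is within distance $\varepsilon$ of one of them.
\end{theorem}

\subsection{Euclidean model above the threshold}
Above $S_1$, comparisons can drive a large group of similar criteria apart into two levels. Choosing the best split is then a maximum cut problem.

\begin{theorem}\label{hard}
For every rational $s>2+\sqrt3$, the Euclidean model is hard on complete PCMs with entries in $\{1/s,1,s\}$. Moreover, there is $\varepsilon_s>0$ such that, for infinitely many $n$, one of these PCMs has at least $2^{n^{1/25}/3}$ optimal vectors at pairwise distance at least $\varepsilon_s$.
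\end{theorem}

\subsection{Uniqueness and missing comparisons}
The next theorem shows that Theorem \ref{easy} includes scales on which the optimum is not unique, and it settles the question of \cite{fks}. Its ``if'' part is due to F\"ul\"op \cite{fulop}.

\begin{theorem}\label{unique}
The Euclidean weights are unique for every PCM on the scale $S$ if and only if $S\le S_0$. For $S>S_0$, uniqueness already fails for a complete $3\times3$ PCM.
\end{theorem}

Proposition \ref{stab} uses the fact that all pairs are compared. Without this assumption, tractability ends where convexity ends.

\begin{theorem}\label{incomplete}
On the class of all PCMs on the scale $S$, complete or not, the Euclidean model is tractable if $S\le S_0$ and hard if $S>S_0$.
\end{theorem}

\subsection{Numerical examples}
\textbf{Example 1:} Consider the taxicab model with $w_B=2$ and $w_W=1$ held fixed. A criterion with $a_{Bi}=a_{iW}=2$ costs $1.5$ at both $w_i=1$ and $w_i=2$, and costs $1.5858$ at $w_i=\sqrt2$. A criterion with $a_{Bi}=a_{iW}=1/2$ costs $4.5$ at both ends, and costs $4.4142$ at $w_i=\sqrt2$. The first criterion stores a binary choice. The saving of $0.0858$ available to the second is the reward for a cut edge in the proof of Theorem \ref{taxi}.

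\medskip\noindent\textbf{Example 2:} Consider the Euclidean model with $n=3$, $a_{12}=a_{23}=7/2$ and $a_{13}=2/5$. At positions $(y,x,-y)$, the objective is $f_{2/5}(2y)+f_{7/2}(y-x)+f_{7/2}(y+x)$, which is even in $x$. On the line $x=0$ it is strictly convex, by the proof of Theorem \ref{unique}. Its derivative along this line is about $-0.87$ at $e^y=1.25$ and about $0.31$ at $e^y=1.3$. Between these two points, $f_{7/2}''(y)<-0.2$. Hence no optimum has $x=0$, and there are at least two optima. This PCM is nevertheless covered by Theorem \ref{easy}.

\subsection{Comparison between the models}
Table \ref{summary} collects the results. Among the integer scales, the Euclidean model is tractable up to the scale from 1 to 3, and is hard on every longer one. The taxicab model is hard even on the scale from 1 to 2.

\begin{table}[ht]
\caption{Dependence of the models on the scale}\label{summary}
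\centering
\begin{tabular}{@{}lccc@{}}
\toprule
&$1<S\le S_0$&$S_0<S<S_1$&$S>S_1$\\
\midrule
Taxicab, complete PCMs&hard&hard&hard\\
Euclidean, complete PCMs&tractable$^\dagger$&tractable&hard\\
Euclidean, all PCMs&tractable$^\dagger$&hard&hard\\
Euclidean weights always unique&yes$^\dagger$&no&no\\
\bottomrule
\end{tabular}
\par\smallskip\small\textit{Entries marked $\dagger$ follow from \cite{fulop}.}
\end{table}

\section{Conclusions and Future Directions}
The efficient solution of the taxicab BWM has no counterpart for the matrix models on Saaty's scale, unless $\mathrm P=\mathrm{NP}$. For the taxicab distance, shortening the scale does not help. For the Euclidean distance it does, and the scale from 1 to 3 recommended in \cite{fks} is the longest tractable integer scale. Uniqueness and tractability fail at different points. Between $S_0$ and $S_1$, complete matrices are tractable while incomplete ones are hard, so asking the decision-maker fewer questions can make the weights harder to compute.

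These results concern worst-case behavior as $n$ grows. The exponent in Theorem \ref{easy} is very large, and we do not propose the algorithm for practical use. The single irrational value $S=S_1$ remains undecided for complete matrices. It would also be useful to know whether the dependence on $1/\varepsilon$ can be made polylogarithmic, and where the thresholds lie for other exponents $p$.

\section{Appendix}

\pf{Proposition \ref{bound}}
Let $X^p=\sum_jw_j^p=\sum_jw_j^{-p}$. The Cauchy--Schwarz inequality gives $X\ge n^{1/p}$. Let $R_i$ be the $\ell_p$ norm of all deviations in row $i$ and column $i$. Row $i$ alone gives
\[
R_i\ge w_iX-Sn^{1/p}\ge(w_i-S)X.
\]
If $w_i$ is replaced by $1$, the deviations in the row and in the column each have norm at most $(1+S)X$, and no other deviation changes. Optimality therefore gives $R_i\le2(1+S)X$, so $w_i\le3S+2$. Using column $i$ in the lower bound gives $1/w_i\le 3S+2$. \qed

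\pf{Proposition \ref{block}}
Fix the weights outside the block. The cost of a member against the outside criteria is the same function of its weight for every member. Give all members the weight of a member for which this cost is least. The outside cost does not increase, and the cost inside the block becomes zero. This is a strict improvement unless the weights were already equal. \qed

\pf{Theorem \ref{taxi}}
Let $G$ be a simple graph. By adding an isolated vertex, we may assume that $\nu$ is odd. Put $\sigma=\ln s$ and
\[
g(t)=\sinh t+\sinh(\sigma-t),\qquad D=\sinh\sigma-2\sinh(\sigma/2)>0.
\]
On $[0,\sigma]$, the function $g$ is convex. Its maximum $\sinh\sigma$ is attained at both ends, and its minimum $\sinh\sigma-D$ at $\sigma/2$.

Take blocks $B_1,B_2,W_1,W_2$ of size $L$, and blocks $V_{i,1},V_{i,2}$ of size $K$ for each vertex $i$. Take also one criterion $z_{ij}$ for each of the $2\mu$ ordered pairs of adjacent vertices. Write $B=B_1\cup B_2$, $W=W_1\cup W_2$ and $V_i=V_{i,1}\cup V_{i,2}$. There are $N=2\nu K+2\mu$ criteria outside $B\cup W$. We take $K$ to be a large constant multiple of $\mu^2$, and $L$ a large constant multiple of $N$.

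Write $X\to Y$ if $a_{xy}=s$ for all $x\in X$ and $y\in Y$. The comparisons are as follows.
\begin{itemize}
\item $B\to W$, and $B\to V_i\to W$ for every $i$.
\item $V_i\to V_j$ if $j-i\in\{1,\ldots,(\nu-1)/2\}$ modulo $\nu$.
\item $V_i\to z_{ij}\to V_j$.
\item $B_1\to z_{ij}\to B_2$, $W_1\to z_{ij}\to W_2$, and $V_{k,1}\to z_{ij}\to V_{k,2}$ for $k\ne i,j$.
\end{itemize}
All remaining pairs have value $1$.

We work with $H=F_1/2$, in which a pair costs $|\sinh(u_x-u_y)-\sinh(\ln a_{xy})|$. Consider an optimum. It is constant on blocks, and we place $W_1$ at position $0$. By Proposition \ref{bound}, all positions lie in a fixed bounded interval containing $[0,\sigma]$. On this interval, each pair cost is $C$-Lipschitz.

\medskip\noindent\textbf{Step 1:} \emph{$W$ is at $0$ and $B$ is at $\sigma$.} Let $\delta=|u(W_2)|+|u(B_1)-\sigma|+|u(B_2)-\sigma|$. Since $\sinh'\ge1$, the pairs inside $B\cup W$ cost at least $L^2\delta$. Moving the blocks to the stated positions makes this cost zero and raises the other costs by at most $CLN\delta$. Hence $\delta=0$.

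\medskip\noindent\textbf{Step 2:} \emph{Each member of $V_i$ is at $0$ or $\sigma$, and each $z_{ij}$ lies in $[0,\sigma]$.} A member of $V_i$ at position $t$ costs $2L\psi(t)$ against $B\cup W$, where
\[
\psi(t)=|\sinh(\sigma-t)-\sinh\sigma|+|\sinh t-\sinh\sigma|=\psi(\sigma-t).
\]
On $[0,\sigma]$, the function $\psi=2\sinh\sigma-g$ is concave. It equals $\sinh\sigma$ at the ends and $\sinh\sigma+D$ at the midpoint. For $t>\sigma$, we have $\psi(t)\ge\sinh t\ge\sinh\sigma+(t-\sigma)$. Thus
\[
\psi(t)\ge\sinh\sigma+\min\{1,2D/\sigma\}\cdot\min\{|t|,|t-\sigma|\}.
\]
A criterion $z_{ij}$ at position $t$ costs
\[
2L\max\{\sinh\sigma,|\sinh(t-\sigma)|\}+2L\max\{\sinh\sigma,|\sinh t|\}
\]
against $B\cup W$. This is constant on $[0,\sigma]$ and grows at rate at least $2L$ outside. In either case, moving the criterion a distance $r$ to the nearest stated position saves a fixed positive multiple of $Lr$ and loses at most $CNr$. Hence $r=0$.

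\medskip\noindent\textbf{Step 3:} \emph{$V_{i,1}$ and $V_{i,2}$ have the same position.} Write $u_x=\sigma b_x$ with $b_x\in\{0,1\}$ for $x\in\bigcup_iV_i$. A pair $x\to y$ of such criteria costs $(1-b_x+b_y)\sinh\sigma$. Each criterion is the first member of as many of these pairs as it is the second member of, so their total cost is constant. If $V_{i,1}$ and $V_{i,2}$ have different positions, then moving $V_{i,2}$ to $V_{i,1}$ saves $K^2\sinh\sigma$. The only other costs that change are those of the $2\mu K$ pairs between $V_{i,2}$ and the $z$-criteria. Each changes by at most $\max_{[0,\sigma]} g=\sinh\sigma$. Since $K>2\mu$, this contradicts optimality.

\medskip\noindent\textbf{Step 4:} \emph{The optimal value.} Consider any vector with the properties in Steps 1--3. Let $V_i$ be at $\sigma b_i$ and $z_{ij}$ at $t_{ij}$. For $k\ne i,j$, the cost of $z_{ij}$ against $V_k$ is the constant $2K\sinh\sigma$. The identity $\sinh(\sigma b-t)=b\,g(t)-\sinh t$, valid for $b\in\{0,1\}$, then gives
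\[
H=H_0+2K\sum_{(i,j)}(b_j-b_i)\,g(t_{ij})+H_z .
\]
Here $H_z\in[0,2\mu^2\sinh\sigma]$ is the cost among the $z$-criteria, and $H_0$ is the rational value of $H$ at $b=0$, $t=0$. Now minimize the sum over the $t_{ij}$. An uncut edge contributes $0$, and a cut edge contributes $\min g-\max g=-D$. Therefore
\[
0\le F_1^*/2-H_0+2KD\mc(G)\le2\mu^2\sinh\sigma.
\]
By the choice of $K$, any number within $1$ of $F_1^*$ determines $\mc(G)$ by rounding. The PCM has polynomial size, so Theorem \ref{maxcut} completes the proof. \qed

\pf{Proposition \ref{stab}}
Let $e_i=\varphi_i^w(x_i)-\varphi_i^w(w_i)$, which is nonnegative by optimality. Put
\[
u_i=\ln w_i,\qquad y_i=\ln x_i,\qquad r_i=|y_i-u_i|,\qquad m_i=(u_i+y_i)/2.
\]
Since $S+1/S<4$, there is $\gamma>0$ such that $\kappa=8-2(S+1/S)e^\gamma>0$. Partition the criteria into classes so that, within a class, the differences $y_i-u_i$ are all nonnegative or all negative, and the midpoints $m_i$ differ by at most $\gamma$. All midpoints lie in $[0,\ln175]$, so $C$ classes suffice.

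Fix a class $J$, and replace $w_i$ by $x_i$ for all $i\in J$ simultaneously. The objective changes by
\begin{equation}\label{move}
\sum_{i\in J}e_i-\sum_{i<j\text{ in }J}\Theta_{ij},\qquad\text{where}\quad \Theta_{ij}=\int_{u_i}^{y_i}\!\!\int_{u_j}^{y_j}f_{a_{ij}}''(t-t')\,dt'\,dt .
\end{equation}
The two integrals have the same orientation. With $z=m_i-m_j$, integration of Eq.~\eqref{f} gives
\[
\Theta_{ij}=4\sinh\frac{r_i}2\sinh\frac{r_j}2\Big[8\cosh2z\,\cosh\frac{r_i}2\cosh\frac{r_j}2-4\cosh(z+\ln a_{ij})\Big].
\]
Since $4\cosh(z+\ln a_{ij})\le2e^{|z|}(S+1/S)$, the bracket is at least $\kappa$. Hence $\Theta_{ij}\ge\kappa r_ir_j$. The change \eqref{move} is nonnegative because $w$ is a global optimum, and so
\[
\Big(\sum_{i\in J}r_i\Big)^2\le\frac2\kappa\sum_{i\in J}e_i+\sum_{i\in J}r_i^2 .
\]
Sum over the classes and apply the Cauchy--Schwarz inequality. The proposition follows from $|x_i-w_i|/175\le r_i\le|x_i-w_i|$. \qed

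\pf{Proposition \ref{net}}
Use the form $\langle x,z\rangle=\sum_j\pi_jx_jz_j$ and its seminorm. The rows $M_i$ have norm at most $1$. We construct orthogonal vectors $b_1,\ldots,b_k$, starting from $k=0$. Let $R_i$ be $M_i$ minus its projection onto their span. As long as some $l$ satisfies
\[
\sum_i\pi_i\langle R_i,R_l\rangle^2>\eta^4,
\]
append $b_{k+1}=R_l$. This vector has norm in $(\eta^2,1]$, and appending it lowers $\sum_i\pi_i\|R_i\|^2$ by more than $\eta^4$. The process therefore stops with $k\le\eta^{-4}$, after a bounded number of rounds of rational arithmetic.

Let $z\in[-1,1]^n$, so that $\|z\|\le1$, and let $s_i$ be the sign of $\langle R_i,z\rangle$. At termination,
\[
\sum_i\pi_i|\langle R_i,z\rangle|\le\Big\|\sum_i\pi_is_iR_i\Big\|\le\Big(\sum_{i,l}\pi_i\pi_l\langle R_i,R_l\rangle^2\Big)^{1/4}\le\eta .
\]
Let $z'=\sum_rt_rb_r$ be the projection of $z$. Then $|t_r|\le\eta^{-2}$ and $\langle M_i,z\rangle=\langle R_i,z\rangle+\langle M_i,z'\rangle$. Rounding each $t_r$ to a multiple of $\eta^5$ gives a vector $z''$ with $\|z'-z''\|\le\eta$. Thus $y_i=\langle M_i,z''\rangle$ satisfies the required inequality. There are at most $(2\eta^{-7}+1)^{k}$ possible vectors $z''$, and we list $y$ for each of them. \qed

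\pf{Proposition \ref{halve}}
Let $\delta$ be the reciprocal of a sufficiently large integer, depending only on $S$. The constants $C$ in the estimates below do not depend on $\delta$. Put $\eta=\delta^3$ and $h=1/\lceil n^2/(\eta\varepsilon^2)\rceil$. Then $n^2h\le\eta T^2$ and $nh\le\eta T$. We describe a procedure that makes a bounded number of choices, and show that each optimal $w\in Q$ is captured by one of them.

\medskip\noindent\textbf{Step 1:} \emph{Shortening the long sides.} Take a multiple of $h$ in $[\eta T,2\eta T]$. Cut each side of $Q$ into pieces of this length, the last piece possibly being shorter. A side of length $\rho$ gives at most $2^{\rho/(\eta T)}$ pieces, so there are at most $2^{1/\eta}$ subboxes. Choose a subbox $\prod_iI_i$ containing $w$. Let $\rho_i\le2\eta T$ be its side lengths, and let $T'=\sum_i\rho_i\le T$. If $T'\le T/2$, output this subbox. Otherwise, continue as follows. For $x$ in the subbox, we have $\|x-w\|_2^2\le2\eta T^2$. Proposition \ref{stab} thus gives
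\begin{equation}\label{stab2}
\|x-w\|_1^2\le C_1\big(\mathcal E(x)+2\eta T^2\big),\qquad \mathcal E(x)=\sum_i\big[\varphi_i^w(x_i)-\varphi_i^w(w_i)\big].
\end{equation}
Let $\hat w_i$ be a grid point of $I_i$ within $h$ of $w_i$. Since $\varphi_i^w$ is $Cn$-Lipschitz on $[1,175]$,
\begin{equation}\label{round}
\varphi_i^w(\hat w_i)-\varphi_i^w(w_i)\le Cnh\le C\eta T^2/n\le\delta T^2/n .
\end{equation}

\noindent\textbf{Step 2:} \emph{Finding a point near $w$.} Up to an additive constant,
\[
\varphi_i^w(x)=\sum_{k\in\{\pm1,\pm2\}}x^k\sum_jM^{(k)}_{ij}w_j^{-k}.
\]
Here $M^{(\pm2)}_{ij}=1$, $M^{(1)}_{ij}=-2a_{ij}$ and $M^{(-1)}_{ij}=-2a_{ji}$ for $j\ne i$, and the diagonals are zero. Let $\ell_j$ be the left endpoint of $I_j$, and put $\pi_j=\rho_j/T'$. For each $k$, there is $z\in[-1,1]^n$ such that
\[
w_j^{-k}=\ell_j^{-k}+350\,T'\pi_jz_j\quad\text{for all }j.
\]
Apply Proposition \ref{net} to the four matrices $M^{(k)}/8$, and substitute the resulting estimates for the coefficients of $x^k$. This produces a bounded list of tuples $(\psi_1,\ldots,\psi_n)$ of Laurent polynomials. One of the tuples satisfies
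\[
\sum_i\rho_i\beta_i\le C\eta T^2,\qquad\text{where}\quad \beta_i=\max_{[1,175]}\big|\psi_i'-(\varphi_i^w)'\big| .
\]
Choose this tuple, and let $v_i$ minimize $\psi_i$ over the grid points of $I_i$. Since $\psi_i(v_i)\le\psi_i(\hat w_i)$, we have $\varphi_i^w(v_i)-\varphi_i^w(\hat w_i)\le\rho_i\beta_i$. Together with \eqref{round}, this gives $\mathcal E(v)\le C\eta T^2$. By \eqref{stab2}, $\|v-w\|_1\le C\delta^{3/2}T$.

\medskip\noindent\textbf{Step 3:} \emph{Enclosing $w$.} For every $i$, we now have
\[
|(\varphi_i^v)'-(\varphi_i^w)'|\le C\|v-w\|_1\le\delta T\quad\text{on }[1,175].
\]
So the increments of $\varphi_i^v$ and $\varphi_i^w$ between two points of $I_i$ differ by at most $\delta T\rho_i$. Let $U_i$ be the set of grid points of $I_i$ at which $\varphi_i^v$ exceeds its minimum over these grid points by at most
\[
\tau_i=\delta T\rho_i+\delta T^2/n.
\]
The set $U_i$ is computable from $v$. Since $w_i$ minimizes $\varphi_i^w$, inequality \eqref{round} shows that $\hat w_i\in U_i$.

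Every $x_i\in U_i$ satisfies $\varphi_i^v(x_i)-\varphi_i^v(\hat w_i)\le\tau_i$, and hence $\varphi_i^w(x_i)-\varphi_i^w(w_i)\le2\tau_i$. Every $x\in\prod_iU_i$ therefore has $\mathcal E(x)\le4\delta T^2$. By \eqref{stab2}, it has $\|x-w\|_1\le\sqrt{6C_1\delta}\,T$. Apply this to the vectors $(\min U_i)_i$ and $(\max U_i)_i$. It follows that the grid box
\[
\prod_i\big([\min U_i-h,\ \max U_i+h]\cap I_i\big)
\]
contains $w$ and has width at most $2\sqrt{6C_1\delta}\,T+2nh\le T/2$.

The algorithm tries every subbox and every tuple, and discards the resulting boxes of width greater than $T/2$. The number of trials depends only on $S$. Each trial takes polynomial time, since each side has $O(1/h)$ grid points. \qed

\pf{Theorem \ref{easy}}
Start with $\Omega$, which has width $174n$. Apply Proposition \ref{halve} recursively to every box of width at least $\varepsilon$. The recursion has bounded branching and depth at most $1+\log_2(174n/\varepsilon)$, so it generates at most $(n/\varepsilon)^C$ boxes. List the lower corners of the final boxes. Each optimal $w\in\Omega$ has a listed corner $\ell$ with $\|\ell-w\|_1<\varepsilon$. Hence $\dist(\ell,w)\le C\varepsilon$ and $F_2(\ell)\le F_2^*+Cn\varepsilon$. Running the procedure with $\varepsilon/(Cn)$ in place of $\varepsilon$ gives the required list. Its member with the least value of $F_2$ is within $\varepsilon$ of the optimal value. \qed

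\pf{Theorem \ref{hard}}
Let $G$ be a simple graph with $\nu$ large. We may assume that some maximum cut has two sides of equal size, because the disjoint union of two copies of any graph has this property. Put $m=(s+1/s)/2$, so that $m>2$.

\medskip\noindent\textbf{Step 1:} \emph{The matrix.} Choose a prime $q\in[\nu^{12},2\nu^{12}]$, and put $k=\lfloor q/\nu^3\rfloor$. Represent $\mathbb Z_q$ by the integers $t$ with $|t|<q/2$. For $l\in\{0,k\}$, let $\chi_l(t)$ equal $s$ if $t>l$, equal $1/s$ if $t<-l$, and equal $1$ otherwise. The mean of $\chi_l$ is $m_l=m-(2l+1)(m-1)/q$. Put $\lambda=m_k$ and $\theta=m_0-m_k$. For large $\nu$,
\[
(m+2)/2\le\lambda\le m,\qquad (m-1)\nu^{-3}\le\theta\le2(m-1)\nu^{-3}.
\]
The criteria are the $n=\nu q^2$ pairs $(i,x)$, where $i$ is a vertex and $x\in\mathbb Z_q^2$. Define
\[
a_{(i,x),(j,y)}=\begin{cases}\chi_0(x_1y_2-x_2y_1)&\text{if }ij\in E,\\ \chi_k(x_1y_2-x_2y_1)&\text{otherwise.}\end{cases}
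\]
Since $\chi_l(-t)=1/\chi_l(t)$, this is a complete PCM. Let $\hat G$ be the $n\times n$ matrix with entry $1$ if $ij\in E$ and entry $0$ otherwise. Put $\bar A=\lambda\mathbf 1\mathbf 1^T+\theta\hat G$.

With $\zeta=e^{2\pi\sqrt{-1}/q}$, write $\chi_l(t)-m_l=\sum_{r\ne0}\alpha_r\zeta^{rt}$. Parseval's identity and the Cauchy--Schwarz inequality give $\sum_r|\alpha_r|\le s\sqrt q$. For $r\ne0$, the matrix $(\zeta^{r(x_1y_2-x_2y_1)})_{x,y}$ has orthogonal rows of length $q$. So each of the $\nu^2$ submatrices of $A-\bar A$ with fixed $i,j$ has spectral norm at most $sq^{3/2}$. Consequently,
\begin{equation}\label{spec}
\|A-\bar A\|_{\rm op}\le\nu sq^{3/2}=sn/\sqrt q\le C\theta^2n .
\end{equation}

\noindent\textbf{Step 2:} \emph{The objective.} Let $\langle\cdot\rangle$ denote the mean over the criteria, and put $\|y\|=\langle y^2\rangle^{1/2}$. Powers of vectors are taken entrywise. Scale $w$ so that $\langle w^2\rangle=\langle w^{-2}\rangle=P$, and put
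\[
H(w)=n^{-2}\Big(F_2(w)-\sum a^2\Big)+\lambda+\frac{\lambda^2}4=P^2-2n^{-2}w^TAw^{-1}+\lambda+\frac{\lambda^2}4,
\]
where $\sum a^2$ is the sum of the squared entries of $A$. Let $c=(w+w^{-1})/2$ and $d=(w-w^{-1})/2$. Then $\langle c^2\rangle=(P+1)/2$ and $\langle w\rangle\langle w^{-1}\rangle=\langle c\rangle^2-\langle d\rangle^2$. These identities and \eqref{spec} give
\begin{equation}\label{H}
H(w)=\Delta-2\theta\,\Gamma(w)+O(\theta^2P),
\end{equation}
where
\[
\Delta=(P-\lambda/2)^2+2\lambda\Var(c)+2\lambda\langle d\rangle^2,\qquad \Gamma(w)=n^{-2}w^T\hat Gw^{-1}.
\]
Note that $P\le C+\Delta$.

\medskip\noindent\textbf{Step 3:} \emph{Rounding to two levels.} Put $c_0=\frac12\sqrt{\lambda+2}$ and $d_0=\frac12\sqrt{\lambda-2}$, so that $c_0^2-d_0^2=1$. The number $d_0$ is bounded away from zero, and this is where $s>2+\sqrt3$ is used. For $\tau\in\{\pm1\}^n$, let $w_\tau=c_0+d_0\tau$. Its reciprocal is $c_0-d_0\tau$.

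We have
\[
\big\|c-\|c\|\big\|^2=2\|c\|^2-2\|c\|\langle c\rangle\le2\Var(c),\qquad \big|\|c\|-c_0\big|\le|\langle c^2\rangle-c_0^2|=\tfrac12|P-\lambda/2|.
\]
Hence $\|c-c_0\|\le C\sqrt\Delta$. Entrywise, $c^2-d^2=1$ and $c\le1+|d|$, so
\[
\big||d|-d_0\big|=|c-c_0|\,\frac{c+c_0}{|d|+d_0}\le(1+2/d_0)\,|c-c_0| .
\]
Let $\tau$ be the sign vector of $d$, with sign $+1$ at zeros. Then
\begin{equation}\label{near}
\|w-w_\tau\|+\|w^{-1}-w_\tau^{-1}\|\le C\sqrt\Delta .
\end{equation}
Since $n^{-2}|y^T\hat Gy'|\le\|y\|\|y'\|$ for all $y$ and $y'$, we get $|\Gamma(w)-\Gamma(w_\tau)|\le C(\sqrt\Delta+\Delta)$. Insert this into \eqref{H}, and use $C\theta\sqrt\Delta\le\Delta/4+C^2\theta^2$. For large $\nu$, the result is
\begin{equation}\label{lower}
H(w)\ge\Delta/2-2\theta\,\Gamma(w_\tau)-C\theta^2 .
\end{equation}

\noindent\textbf{Step 4:} \emph{The optimal value.} Let $\tau_i\in[-1,1]$ be the mean of $\tau_{(i,x)}$ over $x$. Then
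\[
\Gamma(w_\tau)=\frac2{\nu^2}\sum_{ij\in E}(c_0^2-d_0^2\tau_i\tau_j)\le\Gamma^*:=\frac2{\nu^2}\big(\mu+2d_0^2\mc(G)\big).
\]
Indeed, the sum is affine in each $\tau_i$, so it is largest at a point with all $\tau_i=\pm1$. Conversely, let $\tau$ represent a maximum cut with equal sides. Then $w_\tau$ is correctly scaled, and it has $P=\lambda/2$, $\Delta=0$ and $\Gamma(w_\tau)=\Gamma^*$. By \eqref{H} and \eqref{lower},
\begin{equation}\label{value}
\min H=-2\theta\,\Gamma^*+O(\theta^2).
\end{equation}
A unit change in $\mc(G)$ changes $2\theta\Gamma^*$ by $8\theta d_0^2/\nu^2$, which is of order $\nu^{-5}$. Both $\theta^2$ and $n^{-2}$ are $O(\nu^{-6})$. Hence any number within $1$ of $F_2^*$ determines $\mc(G)$. Since $n\le4\nu^{25}$, the reduction takes polynomial time, and hardness follows from Theorem \ref{maxcut}.

\medskip\noindent\textbf{Step 5:} \emph{Many optima.} Let $G$ be a perfect matching, and let $w$ be optimal. By \eqref{lower} and \eqref{value}, we have $\Delta\le C\theta^2$ and
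\[
\frac{2d_0^2}{\nu^2}\sum_{ij\in E}(1+\tau_i\tau_j)=\Gamma^*-\Gamma(w_\tau)\le C\theta .
\]
For large $\nu$, every edge therefore has $\tau_i\tau_j\le-1/2$, and hence $|\tau_i-\tau_j|\ge\sqrt2$. By \eqref{near}, the mean of $w_{(i,x)}$ over $x$ is within $C\sqrt\nu\,\theta$ of $c_0+d_0\tau_i$. So for each edge $ij$ there is an $x$ with $|w_{(i,x)}-w_{(j,x)}|\ge d_0$.

For an edge $ij$, exchanging $(i,x)$ with $(j,x)$ for all $x$ preserves $A$. Performing these exchanges on all subsets of $E$ gives $2^{\nu/2}\ge2^{n^{1/25}/3}$ optimal vectors. Any two of them differ by the exchange on some edge, which inverts the ratio of the two weights just found. By Proposition \ref{bound}, this ratio changes by at least $2d_0/(3s+2)$. \qed

\pf{Theorem \ref{unique}}
Let $S\le S_0$. By Theorem \ref{convex} and connectedness, $F_2$ is strictly convex in $u$ once $u_1=0$ is fixed. This gives uniqueness.

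Now let $S>S_0$. Put $\phi=(1+\sqrt5)/2$ and $t_0=\frac12\ln\phi$. Then $\cosh2t_0=\sqrt5/2$ and $\sinh2t_0=1/2$. Also, $t_0+\ln S_0=3\ln\phi$ has hyperbolic cosine $\sqrt5$ and hyperbolic sine $2$. Eq.~\eqref{f} gives
\begin{equation}\label{t0}
f_{S_0}'(t_0)=-6,\qquad f_{S_0}''(t_0)=0,\qquad f_b''(t_0)<0\quad\text{for all }b>S_0 .
\end{equation}
Take $a_{12}=a_{23}=b$ and $a_{13}=R$, where $S_0<b\le\min\{S,7/2\}$ and $2/5\le R\le1/2$. At positions $(y,x,-y)$, the objective is $f_R(2y)+f_b(y-x)+f_b(y+x)$. This is even in $x$. If the optimum is unique, then it has $x=0$, its coordinate $y$ minimizes $g(y)=f_R(2y)+2f_b(y)$, and $f_b''(y)\ge0$.

For $1/4<a<4$, the inequalities $2e^{\pm t}\le1+e^{\pm2t}$ give
\[
f_a''(t)\ge(4-a)e^{2t}+(4-1/a)e^{-2t}-(a+1/a)\ge2\sqrt{17-4(a+1/a)}-(a+1/a).
\]
Thus $f_R''>1$ and $f_b''>-2$, so $g''>0$. The minimizer of $g$ is therefore unique and depends continuously on $R$.

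The number $f_R'(2t_0)=2\sqrt5-2R\phi+2/(R\phi)$ exceeds $6.2$ at $R=2/5$ and is below $5.4$ at $R=1/2$. Fix a rational $b$ close enough to $S_0$. By \eqref{t0}, some $R\in(2/5,1/2)$ then gives $g'(t_0)=0$. For a nearby rational $R$, the minimizer $y$ of $g$ still has $f_b''(y)<0$. So the optimum of this PCM is not unique. \qed

\pf{Theorem \ref{incomplete}}
Let $S\le S_0$, and fix $u_1=0$. Equal weights show that $F_2^*\le n^2S^2$. The optimum thus lies in the polytope on which $|u_i-u_j|\le\lceil\ln((n+1)S)\rceil$ for all compared pairs. This polytope has polynomial diameter and contains a ball of radius $1/2$. On it, $F_2$ is convex by Theorem \ref{convex}, and its values and gradients are polynomially bounded. The ellipsoid method \cite{gls} therefore finds a point within $\varepsilon$ of the optimal value in polynomial time.

Now let $S>S_0$, and fix a rational $b\in(S_0,S]$. By \eqref{t0}, there is $t>0$ such that $e^t$ is rational, $e^{2t}<2$ and $f_b''(t)<0$. The quotient $\cosh(t+\ln a)/(2\cosh2t)$ is below $1$ at $a=1$ and above $1$ at $a=b$. We can therefore fix a rational $a\in(1,b)$ for which it equals $\cosh d$, where $d>0$ is so small that $f_b''<0$ on $[t-2d,t+2d]$. By Eq.~\eqref{f},
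\begin{equation}\label{well}
f_a(t-\xi)+f_a(t+\xi)=8\cosh 2t\,(\cosh\xi-\cosh d)^2+\text{const}.
\end{equation}

\noindent\textbf{Step 1:} \emph{An auxiliary problem.} We first allow \emph{pinned} criteria, whose positions are prescribed in $\{-t,0,t,2t\}$. Let $G$ be a multigraph without loops or isolated vertices, with $\mu$ large. Create a free criterion with \emph{center} $0$ for each vertex, and one with center $t$ for each edge. Write the position of a free criterion with center $c$ as $c+\xi$.

For each free criterion, add $K=\mu^5$ criteria pinned at $c+t$, each preferred to it with value $a$. Add also $K$ criteria pinned at $c-t$, to each of which it is preferred with value $a$. These comparisons cost $K$ times the function \eqref{well}, which is least at $\xi=\pm d$. For each edge $e=ij$ with $i<j$, put $a_{ei}=b$ and $a_{ej}=1$.

Suppose first that every offset $\xi$ has the form $d\tau$ with $\tau=\pm1$. For $r\in\{1,b\}$, we have
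\[
f_r\big(t+d(\tau-\tau')\big)=\text{const}+h_r\tau-h_r\tau'+J_r\tau\tau',\qquad 4J_r=2f_r(t)-f_r(t+2d)-f_r(t-2d),
\]
for some constants $h_r$. Strict concavity gives $J_b>0$, and strict convexity gives $J_1<0$. Put $J=2\min\{J_b,-J_1\}$.

Comparing a free criterion, with value $r$, to a new criterion pinned at its own center costs
\[
f_r(d\tau)=\text{const}-4\sinh d\,\sinh(\ln r)\,\tau .
\]
For rational $r$ near $1$, the coefficient of $\tau$ is arbitrarily small and can have either sign. A fixed number of such comparisons therefore cancels a term $\pm h_b\tau$ or $\pm h_1\tau$ to within $J/1000$. Add these comparisons for each of the four linear terms of each edge.

Up to a constant and an error of at most $0.004J$, the edge $e=ij$ now costs $\tau_e(J_b\tau_i+J_1\tau_j)$. The minimum over $\tau_e$ is smaller by exactly $J$ when $\tau_i\ne\tau_j$ than when $\tau_i=\tau_j$. So the least cost over all signs is within $0.004J\mu$ of $H_0-J\mc(G)$. Here $H_0$ is an explicit integer combination of fixed algebraic numbers.

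Now allow arbitrary offsets. Apart from the comparisons that produce \eqref{well}, there are $O(\mu)$ comparisons. Their total cost is nonnegative, and it is $O(\mu)$ when all offsets are $\pm d$. At an optimum, each offset therefore satisfies $K(\cosh\xi-\cosh d)^2\le C\mu$, and so lies within $C\mu^{-2}$ of $\pm d$. Rounding all offsets raises the cost by $O(1/\mu)$. Hence the optimal value of the auxiliary problem is within $0.004J\mu+O(1)$ of $H_0-J\mc(G)$.

\medskip\noindent\textbf{Step 2:} \emph{Removing the pins.} Let $N$ be the number of criteria in the auxiliary problem. Add a block of $L=N^{12}$ new criteria. Compare each criterion pinned at $c$ with every member of this block, with value $e^c$, and then release all pins. The result is a PCM on the scale $S$ of polynomial size.

Placing the new block at $0$ shows that $F_2^*$ is at most the auxiliary optimal value, which is at most $CN^2$. Conversely, consider an optimum of the PCM. By Proposition \ref{block}, we may assume that the new block is at $0$. The bound $F_2^*\le CN^2$ implies that all compared ratios are at most $CN$. It also implies that each formerly pinned criterion is within $CN/\sqrt L$ of its prescribed position. Move these criteria back. There are at most $N^2$ auxiliary comparisons, and their costs have derivatives $O(N^2)$ during the move. So their total cost changes by $O(N^5/\sqrt L)=O(1)$.

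It follows that $|F_2^*-H_0+J\mc(G)|\le0.004J\mu+O(1)$. Since $\mc(G)\ge\mu/2$, any number within $1$ of $F_2^*$ determines $\mc(G)$ to within one percent when $\mu$ is large. This is NP-hard by Theorem \ref{maxcut}. \qed

\end{document}
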